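\documentclass[a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\define}{\mathrel{{\mathop:}{=}}}

\begin{document}

\title[Approximation Schemes for $k$-Delete Recoverable Robust
Problems]{Approximation Schemes for $k$-Delete Recoverable Robust Matroid
  Problems with a Fixed Number of Resources Under Budgeted Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  In the $k$-delete recoverable robust $0$--$1$ problem, a set of items is
  chosen, up to $\Gamma$ of them deviate from their nominal data, and up to $k$
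  of them may then be deleted. Beck, B\"using, and Ljubi\'c left open its
  complexity and the treatment of uncertain constraints. We address both
  questions in a model with $d$ resources, in which a deviation or a deletion
  affects all $d$ consumptions of an item at once. For fixed $d$ and $\eps>0$
  and for any matroid, we compute in polynomial time a basis that can always be
  repaired to within $1+\eps$ times the capacities and that costs no more than
  any basis that can always be repaired exactly, provided that the latter
  exists. Both $k$ and $\Gamma$ are part of the input, and neither is relaxed.
  In particular, the original problem has a polynomial-time approximation scheme
  on matroid bases, including spanning trees. For the assignment problem, we
  obtain a randomized quasi-polynomial scheme. In contrast, the exact problem is
  strongly NP-hard for $d=k=1$ and $\Sigma_3^p$-complete for $d=2$, even on
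  uniform matroids. For $d=12$, the tolerance in the capacities cannot be
  replaced by a tolerance in the objective unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\keywords{Robust optimization, Recoverable robustness, Budgeted uncertainty,
  Approximation schemes, Matroids, Computational complexity}

\maketitle

\section{Introduction}

Plans often have to be fixed before the relevant data are known, but they are
seldom completely irrevocable. A few commitments can usually be withdrawn once
it is clear which of them have turned out badly. Robust optimization has a
standard tool for each half of this situation. Budgeted uncertainty
\citep{BS03} lets at most $\Gamma$ items deviate from their nominal data, and
recoverable robustness \citep{LLMS09} permits a limited repair afterward. The
first tool owes much of its popularity to a theorem of \citet{BS03}: the robust
counterpart of a $0$--$1$ problem with $n$ uncertain costs reduces to $n+1$
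nominal problems.

\citet{BBL26} combine the two tools in the $k$-delete recoverable robust
problem, in which the repair removes at most $k$ items from the plan. They
develop mixed-integer formulations and exact methods. They leave the complexity
of the problem open, and they propose uncertain constraints as a subject for
future work. Behind both points lies the question of how much of the
tractability of budgeted uncertainty survives recovery.

In this paper, we answer this question for matroids. Exact tractability is lost
at once. With a single deletion, the problem is strongly NP-hard for selection,
spanning trees, shortest paths, and assignments (Theorem~\ref{thm:np}).
Approximate tractability survives, even if the items consume any fixed number
$d$ of resources and the same $k$ deletions have to relieve all of them. Our
main result (Theorem~\ref{thm:main}) is a polynomial-time algorithm that finds a
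matroid basis of at most optimal cost while exceeding the capacities by a factor
of at most $1+\eps$, for any fixed $\eps>0$. It yields a polynomial-time
approximation scheme (PTAS) for the problem of \citet{BBL26} on matroid bases,
for arbitrary $k$ and $\Gamma$. This holds although the exact problem is
$\Sigma_3^p$-complete for $d=2$ (Theorem~\ref{thm:sigma}), so that it has no
efficiently constructible mixed-integer formulation unless the polynomial
hierarchy collapses.

Two difficulties have to be overcome. First, even for one resource, the
worst-case cost of a plan is a maximum over many thresholds, each with its own
dual multiplier. There are too many multipliers to guess. Rounding them is
dangerous, since the cost is a difference of terms that can be $k$ times larger
than the cost itself. We show that these large terms cancel, so that a suitable
rounding is harmless. Second, for several resources, the repair is an integer
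program without a useful dual. We show that its integrality matters only if more
than $k$ items are large. In this case, all but constantly many deletions are
spent on large items.

\subsubsection*{Admission Control}
As an example, consider a provider that accepts service contracts, each of which
needs bandwidth, processing power, and energy. If the demand of a customer
peaks, all three requirements rise together. The provider may suspend $k$
contracts and must then respect all three capacities. Suspending the heaviest
users of one resource need not relieve the others, so the three constraints
cannot be protected one at a time.

\subsection*{Related Literature}

Deletion as a recovery action under budgeted uncertainty goes back to the work
on the knapsack problem by \citet{BKK11}; see also \citet{BGKK19}. The threshold
description of the worst case in Lemma~\ref{lem:dual} is due to these authors
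and to \citet{BBL26}. Selection problems with other kinds of recourse are
studied by \citet{CGKZ18}, and NP-hardness results for such problems are given
by \citet{GLW22} and \citet{GHW26}. \citet{GW24} prove $\Sigma_3^p$-completeness
for recoverable versions of many NP-hard problems, and \citet{NCH22} do so for a
trilevel knapsack problem. Our proof of Theorem~\ref{thm:sigma} follows the
pattern of such reductions. None of these papers gives an approximation scheme
for the $k$-delete model. One level lower in the hierarchy, schemes for bilevel
knapsack problems are due to \citet{CCLW14} and \citet{CWZ22}.

We use several known techniques. Relaxing capacities and grouping large items
into types is the approach of \citet{HS87}. Enumerating monotone sequences of
thresholds, which leads to logarithmically many linear constraints, is standard
in minimum-norm optimization \citep{CS19,CLRZ25}. Those reductions do not apply
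here, since a sum that omits its largest terms is not convex. Our rounding step
builds on the treatment of constantly many budgets by \citet{GZ10} and
\citet{GRSZ14}. The new ingredients are Lemma~\ref{lem:stable} and the
reformulation in Theorem~\ref{thm:systems}.

\subsection*{Outline}

Section~\ref{sec:problem} defines the model. In Section~\ref{sec:ref}, we
approximate recoverability by polynomially many linear systems that do not
depend on the underlying combinatorial problem. Section~\ref{sec:alg} turns
these systems into algorithms. Section~\ref{sec:hard} contains the hardness
results, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement and Connections to Other Problem Classes}
\label{sec:problem}

Let $N\define\{1,\dots,n\}$ be a set of items, let $X\subseteq\{0,1\}^n$ be the
set of feasible plans, and let $k,\Gamma\in\{0,\dots,n\}$. We identify binary
vectors with subsets of $N$. Item $i$ has a first-stage cost $f_i\in\mathbb{Q}$,
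a nominal consumption $\bar c_i\in\mathbb{Q}^d_{\ge0}$, and a peak consumption
$\hat c_i=\bar c_i+\Delta c_i$ with $\Delta c_i\in\mathbb{Q}^d_{\ge0}$. A
\emph{scenario} of a plan $x$ is a set $U\subseteq x$ with $|U|\le\Gamma$. We
put $c^U_i\define\hat c_i$ for $i\in U$ and $c^U_i\define\bar c_i$ otherwise.
Each resource is measured in units of its capacity. The load after recovery and
its worst case are
\begin{equation*}
  R(x,U)\define\min_{D\subseteq x,\ |D|\le k}
  \Big\|\sum_{i\in x\setminus D}c^U_i\Big\|_\infty
  \qquad\text{and}\qquad
  \beta(x)\define\max_{U\subseteq x,\ |U|\le\Gamma}R(x,U).
\end{equation*}
We consider the problem with an uncertain objective,
\begin{equation}
  \label{eq:obj}
  \min_x\quad f^\top x+\beta(x)\quad\text{s.t.}\quad x\in X,
\end{equation}
in which we always assume $f\ge0$, and the problem with uncertain constraints,
\begin{equation}
  \label{eq:con}
  \min_x\quad f^\top x\quad\text{s.t.}\quad \beta(x)\le1,\ x\in X,
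\end{equation}
in which $f$ may have entries of either sign.

For $d=1$, Problem~\eqref{eq:obj} is exactly the problem of \citet{BBL26}. For
$X=\{0,1\}^n$ and $f\le0$, Problem~\eqref{eq:con} is a multidimensional
recoverable robust knapsack problem with profits $-f$. If $X$ consists of all
sets of a given cardinality, we speak of the \emph{selection problem}. For
$k=\Gamma=0$ and $f=0$, Problem~\eqref{eq:obj} is the min-max problem with $d$
cost vectors. If $d$ is part of the input, this problem has no constant-factor
approximation even for selection, unless $\mathrm{P}=\mathrm{NP}$
\citep{KKZ13}. We therefore keep $d$ fixed.

Matroids are given by an independence oracle. Results for bases also cover
independent sets. Indeed, one can add $n$ free items without cost or consumption
and truncate the resulting matroid to its original rank. Such items do not
affect $\beta$. Throughout, $\one$ is the all-ones vector and
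$t^+\define\max\{t,0\}$. The $j$th largest member of a list with fewer than $j$
members is understood to be zero.

\section{Reformulations}
\label{sec:ref}

In this section, we replace the condition $\beta(x)\le1$ by linear constraints.
The set $X$ plays no role here.

\subsection{Linear Certificates for a Single Resource}

Let $d=1$ and write $a_i\define\bar c_i$ and $b_i\define\hat c_i$. For
$\nu,\theta,\rho\ge0$, define
\begin{align*}
  g(x,U,\nu)&\define\sum_{i\in x}\min\{c^U_i,\nu\}-k\nu,\\
  \varphi_i(\theta,\rho)&\define
  \max\big\{\min\{a_i,\theta+\rho\},\ \min\{(b_i-\theta)^+,\rho\}\big\},\\
  h(x,\theta,\rho)&\define\Gamma\theta-k(\theta+\rho)
  +\sum_{i\in N}\varphi_i(\theta,\rho)\,x_i.
\end{align*}
The function $h$ is affine in $x$, with coefficients in $[0,\theta+\rho]$. We
need two lemmas, which are proved in Appendix~\ref{app:proofs}.

\begin{lemma}
  \label{lem:dual}
  Let $d=1$ and $x\subseteq N$.
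  \begin{enumerate}
  \item For every scenario $U$, the function $g(x,U,\cdot)$ is concave and
    vanishes at zero. Its maximum is $R(x,U)$ and is attained at the $(k+1)$st
    largest of the numbers $c_i^U$, $i\in x$.
  \item For $0\le\theta\le\nu$, we have $\max_U g(x,U,\nu)\le
    h(x,\theta,\nu-\theta)$. Equality holds if $\theta$ is the $(\Gamma+1)$st
    largest of the numbers $\min\{b_i,\nu\}-\min\{a_i,\nu\}$, $i\in x$.
  \end{enumerate}
\end{lemma}

In particular, $\beta(x)$ can be computed in polynomial time if $d=1$. To
certify an upper bound on $\beta(x)$, one needs a pair $(\theta,\rho)$ for each
threshold $\nu$. The second lemma states that these pairs can be placed on a
monotone curve and that both coordinates may be rounded up. The relative error
refers to $\beta(x)$ and not to the possibly much larger terms $\Gamma\theta$
and $k\nu$.

\begin{lemma}
  \label{lem:stable}
  Let $d=1$ and $x\subseteq N$. There are nonnegative, nondecreasing functions
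  $\theta(\nu)$ and $\rho(\nu)$ with $\theta(\nu)+\rho(\nu)=\nu$ such that, for
  all $\nu,\eps,\tau\ge0$, the conditions
  \begin{equation*}
    \theta(\nu)\le\theta\le(1+\eps)\theta(\nu)+\tau
    \quad\text{and}\quad
    \rho(\nu)\le\rho\le(1+\eps)\rho(\nu)+\tau
  \end{equation*}
  imply $h(x,\theta,\rho)\le(1+\eps)\beta(x)+3n\tau$.
\end{lemma}

\subsection{Sparse and Crowded Scenarios}
\label{sec:scenarios}

We return to a fixed number $d$ of resources and fix $\eps\le1/20$ with
$1/\eps\in\mathbb{N}$. For $\lambda\in\mathbb{R}^d_{\ge0}$, the symbols
$R_\lambda$, $\beta_\lambda$, $g_\lambda$, and $h_\lambda$ refer to the
single-resource instance with $a_i=\lambda^\top\bar c_i$ and
$b_i=\lambda^\top\hat c_i$. Note that $R_\lambda$ is nondecreasing in $\lambda$
and that $\beta_\lambda(x)\le\|\lambda\|_1\beta(x)$. Let
\begin{equation*}
  \Lambda\define\big\{\lambda\in(\eps/d)\,\mathbb{Z}^d_{\ge0}:
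  \|\lambda\|_1\le1+\eps\big\}.
\end{equation*}
Every $\lambda$ in the unit simplex can be rounded up to some
$\lambda'\in\Lambda$ with $\lambda'\ge\lambda$ and
$\|\lambda'-\lambda\|_1\le\eps$. For a positive integer $\ell$, put
\begin{equation*}
  \delta\define(1+\eps)^{-\ell},\qquad T\define(3\ell+2)^{2d},\qquad
  \sigma\define\eps/T,\qquad Q\define3T^2|\Lambda|/\eps.
\end{equation*}
We fix the least $\ell$ for which
\begin{equation}
  \label{eq:ell}
  8Q\delta\le\eps\sigma.
\end{equation}
It exists since $\delta$ decays exponentially in $\ell$, whereas $Q/\sigma$
grows polynomially. All these parameters depend only on $d$ and $\eps$, and
\eqref{eq:ell} implies $(T+d)\delta\le\eps$.

Partition $\mathbb{R}_{\ge0}$ into the $3\ell+2$ intervals $[0,\delta^3]$,
$(1,\infty)$, and $((1+\eps)^{-j-1},(1+\eps)^{-j}]$ for $0\le j<3\ell$. The
\emph{type} of a vector $v\in\mathbb{R}^d_{\ge0}$ is the list of the intervals
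that contain its entries. If $v$ and $v'$ have the same type and $v'\le\one$,
then
\begin{equation}
  \label{eq:type}
  v\le(1+\eps)v'+\delta^3\one.
\end{equation}
We call $v$ \emph{small} if $\|v\|_\infty\le\delta^2$ and \emph{large} if
$\|v\|_\infty>\delta$. Both properties depend only on the type, and a vector may
have neither of them. Grouping the items by the types of $\bar c_i$ and $\hat
c_i$ partitions $N$ into at most $T$ \emph{classes}.

Consider a pair $(x,U)$ of a set $x\subseteq N$ and one of its scenarios. An
item $i\in x$ is called small or large if $c^U_i$ is. The pair is
\emph{crowded} if it has more than $k$ large items and \emph{sparse} otherwise.
For sparse pairs, it suffices to look at weighted sums of the resources.

\begin{lemma}
  \label{lem:sparse}
  If $(x,U)$ is sparse and $R_\lambda(x,U)\le t$ for all $\lambda\in\Lambda$,
  then $R(x,U)\le t+\eps$.
\end{lemma}

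\begin{proof}
  By monotonicity, $R_\lambda(x,U)\le t$ holds on the entire unit simplex. The
  polytope $Y\define\{y\in[0,1]^x:\sum_i y_i\ge|x|-k\}$ is integral, so
  $R_\lambda(x,U)=\min_{y\in Y}\lambda^\top\sum_i c^U_iy_i$. By the minimax
  theorem, the polytope $\{y\in Y:\sum_i c^U_iy_i\le t\one\}$ is nonempty. A
  vertex $y$ of it has at most $d+1$ fractional entries and at most $k$ zeros.
  Thus, $A\define\{i:y_i<1\}$ has at most $k+d+1$ items, of which at most $k$
  are large. Delete $\min\{k,|A|\}$ items of $A$, including all large ones. At
  most $d+1$ items of $A$ remain, and none of them is large. The load is hence
  at most $t+(d+1)\delta\le t+\eps$.
\end{proof}

For crowded pairs, the small items matter only through their total consumption.
Let $\bar s_i\define\bar c_i$ if $\bar c_i$ is small and $\bar s_i\define0$
otherwise, and define $\hat s_i$ from $\hat c_i$ in the same way. This total is
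then
\begin{equation*}
  s(x,U)\define\sum_{i\in x}\bar s_i+\sum_{i\in U}(\hat s_i-\bar s_i).
\end{equation*}
A \emph{witness} for $(x,U)$ is a set $K$ that is obtained from the non-small
items of $x$ by removing at most $k$ of them and that satisfies
\begin{equation}
  \label{eq:witness}
  \sum_{i\in K}c^U_i\le\one
  \qquad\text{and}\qquad
  s(x,U)+\sum_{i\in K}c^U_i\le(1+\eps)\one.
\end{equation}
The first condition implies $|K|\le d/\delta^2$. Two pairs $(x,U)$ and $(x',U')$
are \emph{similar} if $|x\cap C|=|x'\cap C|$ and $|U\cap C|=|U'\cap C|$ for
every class $C$. In this case, there is a bijection between $x$ and $x'$ that
preserves the types of the realized consumptions. Hence, either both pairs are
crowded or neither is.

\begin{lemma}
  \label{lem:crowded}
  The following statements hold.
  \begin{enumerate}
  \item Every crowded pair $(x',U')$ with $R(x',U')\le1$ has a witness.
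  \item If $(x',U')$ has a witness, $(x,U)$ is similar to $(x',U')$, and
    $s(x,U)\le s(x',U')+\alpha\one$, then $R(x,U)\le1+4\eps+\alpha$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (i) Let $D$ be an optimal deletion set and let $K$ consist of the non-small
  items of $x'\setminus D$. At most $d/\delta$ large items are kept, so $D$
  contains more than $k-d/\delta$ large items. It therefore contains at most
  $d/\delta$ small items. Their total consumption is at most
  $d\delta\one\le\eps\one$, which gives~\eqref{eq:witness}.

  (ii) Let $K$ be the witness. In $x$, keep all small items and the items that
  correspond to $K$ under the bijection. This requires at most $k$ deletions.
  By~\eqref{eq:type} and~\eqref{eq:witness}, the remaining consumption is at
  most
  \begin{equation*}
    s(x',U')+\alpha\one+(1+\eps)\sum_{i\in K}c^{U'}_i+|K|\delta^3\one
    \le\big((1+\eps)^2+\alpha+d\delta\big)\one
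    \le(1+4\eps+\alpha)\one.\qedhere
  \end{equation*}
\end{proof}

\subsection{Disjunctive Formulation}

Let $\nu_j\define2\delta(1+\eps)^{-j}$, let $J\ge0$ be the least index with
$\nu_J\le\eps/n$, and put $\tau\define\nu_J$. Then, $J\in O(\log n)$. A
\emph{staircase} is a pair of nonincreasing sequences $(\theta_j)_{j=0}^J$ and
$(\rho_j)_{j=0}^J$ with entries in $\{\nu_0,\dots,\nu_J\}$ such that
\begin{equation}
  \label{eq:stair}
  \theta_j,\rho_j\le\nu_j
  \quad\text{and}\quad
  \nu_j\le\theta_j+\rho_j\le(1+\eps)\nu_j+2\tau
  \quad\text{for all }j.
\end{equation}
We consider linear systems of the form
\begin{subequations}
  \label{eq:system}
  \begin{align}
    \sum_{i\in C}x_i&=n_C
    &&\text{for all classes }C,\label{eq:counts}\\
    \gamma\mu+\sum_{i\in C}
    \max\{\lambda^\top\bar s_i,\,\lambda^\top\hat s_i-\mu\}\,x_i&\le t
    &&\text{for some triples }(C,\lambda,t),\label{eq:small}\\
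    h_\lambda(x,\theta^\lambda_j,\rho^\lambda_j)&\le1+6\eps
    &&\text{for }\lambda\in\Lambda,\ 0\le j\le J.\label{eq:levels}
  \end{align}
\end{subequations}
A system is specified by the following choices.
\begin{enumerate}
\item For every class $C$, we choose $n_C\in\{0,\dots,n\}$.
\item For every class $C$, every $\lambda\in\Lambda$, and every
  $t\in\{\sigma,2\sigma,\dots,2\}$, we either omit the
  inequality~\eqref{eq:small} or choose its parameters $\gamma\in\{0,\dots,n\}$
  and $\mu\in\{0\}\cup\{\lambda^\top(\hat s_i-\bar s_i):i\in C\}$.
\item For every $\lambda\in\Lambda$, we choose a staircase
  $(\theta^\lambda,\rho^\lambda)$.
\end{enumerate}
There are at most $4^{J+1}$ nonincreasing sequences of length $J+1$ over $J+1$
values. The number of systems is thus at most
$(n+1)^T(n+2)^{2Q}16^{(J+1)|\Lambda|}$, and they can be listed in polynomial
time. We say that $x\in\{0,1\}^n$ \emph{almost satisfies} a system if it
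satisfies~\eqref{eq:counts} and violates each inequality by at most $\sigma$.

\begin{theorem}
  \label{thm:systems}
  For every $x^*\in\{0,1\}^n$ with $\beta(x^*)\le1$, there is a
  system~\eqref{eq:system} that is satisfied by $x^*$ and for which every
  $x\in\{0,1\}^n$ that almost satisfies it has $\beta(x)\le1+11\eps$.
\end{theorem}

\begin{proof}
  \emph{Choice of the system.} Put $n_C\define|x^*\cap C|$. For each
  $\lambda\in\Lambda$, apply Lemma~\ref{lem:stable} to $x^*$, and round
  $\theta(\nu_j)$ and $\rho(\nu_j)$ up to the nearest elements of
  $\{\nu_0,\dots,\nu_J\}$. This yields a staircase. Since
  $\beta_\lambda(x^*)\le1+\eps$, the left-hand side of~\eqref{eq:levels} at
  $x^*$ is at most $(1+\eps)^2+3n\tau\le1+6\eps$.

  For $x$ satisfying~\eqref{eq:counts} and $\gamma\in\{0,\dots,n_C\}$, define
  \begin{equation*}
    F_{C,\lambda}(x,\gamma)\define
    \max\big\{\lambda^\top s(x\cap C,U):U\subseteq x\cap C,\ |U|=\gamma\big\},
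  \end{equation*}
  where the formula for $s$ is also used if $\gamma>\Gamma$. For every $\mu$,
  the left-hand side of~\eqref{eq:small} is at least $F_{C,\lambda}(x,\gamma)$.
  Equality holds if $\mu$ is the $\max\{\gamma,1\}$th largest of the numbers
  $\lambda^\top(\hat s_i-\bar s_i)$, $i\in x\cap C$. If the peak consumptions in
  $C$ are small, all these numbers are nonnegative, and $F_{C,\lambda}(x,\cdot)$
  is nondecreasing for every $x$. Otherwise, $\hat s_i=0$ on $C$, and
  $F_{C,\lambda}(x,\cdot)$ is nonincreasing for every $x$. Given
  $(C,\lambda,t)$, consider the values $\gamma$ with
  $F_{C,\lambda}(x^*,\gamma)\le t$. If there is none, omit the inequality.
  Otherwise, choose the largest one in the nondecreasing case and the smallest
  one in the nonincreasing case. Choose $\mu$ so that the left-hand side
  of~\eqref{eq:small} at $x^*$ equals $F_{C,\lambda}(x^*,\gamma)$. Then, $x^*$
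  satisfies the system.

  Now let $x$ almost satisfy the system. By the extreme choice of $\gamma$ and
  by monotonicity, $F_{C,\lambda}(x^*,\gamma')\le t$ implies
  $F_{C,\lambda}(x,\gamma')\le t+\sigma$ for every $\gamma'$. Taking the least
  admissible $t$ gives
  \begin{equation}
    \label{eq:dominate}
    F_{C,\lambda}(x,\gamma')\le F_{C,\lambda}(x^*,\gamma')+2\sigma
    \qquad\text{whenever }F_{C,\lambda}(x^*,\gamma')\le2.
  \end{equation}
  Let $U$ be any scenario of $x$. We distinguish two cases.

  \emph{The pair $(x,U)$ is sparse.} Fix $\lambda\in\Lambda$, and write
  $g(\nu)\define g_\lambda(x,U,\nu)$ and
  $\omega_j\define\theta_j^\lambda+\rho_j^\lambda$. By
  Lemma~\ref{lem:dual}(ii), $g(\omega_j)\le1+7\eps$ for all $j$. All but at most
  $k$ items of $x$ satisfy $\lambda^\top c_i^U\le2\delta=\nu_0$. Thus,
  $R_\lambda(x,U)=g(\nu)$ for some $\nu\le\nu_0$ by Lemma~\ref{lem:dual}(i).

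  Let $j$ be the least index with $\omega_j\le\nu+2\tau$, which exists since
  $\omega_J=2\tau$. We claim that $\nu\le(1+\eps)^2\omega_j$. For $j=0$, this
  follows from $\omega_0\ge\nu_0$. For $j>0$, Condition~\eqref{eq:stair} gives
  $\nu<\omega_{j-1}-2\tau\le(1+\eps)^2\nu_j\le(1+\eps)^2\omega_j$. If
  $\nu\le\omega_j$, then
  \begin{equation*}
    g(\nu)\le g(\omega_j)+k(\omega_j-\nu)\le1+7\eps+2n\tau\le1+9\eps.
  \end{equation*}
  If $\nu>\omega_j$, then concavity and $g(0)=0$ give
  \begin{equation*}
    g(\nu)\le\frac{\nu}{\omega_j}\,g(\omega_j)
    \le(1+\eps)^2(1+7\eps)\le1+10\eps.
  \end{equation*}
  Lemma~\ref{lem:sparse} now yields $R(x,U)\le1+11\eps$.

  \emph{The pair $(x,U)$ is crowded.} Put $\gamma_C\define|U\cap C|$, and let
  $\mathcal{U}$ be the nonempty family of all $U^*\subseteq x^*$ with
  $|U^*\cap C|=\gamma_C$ for every class. For $U^*\in\mathcal{U}$, the pair
  $(x^*,U^*)$ is similar to $(x,U)$. By Lemma~\ref{lem:crowded}(i), it has a
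  witness, and so $s(x^*,U^*)\le(1+\eps)\one$. For $\lambda\in\Lambda$, we
  obtain
  \begin{equation*}
    \sum_C F_{C,\lambda}(x^*,\gamma_C)
    =\max_{U^*\in\mathcal{U}}\lambda^\top s(x^*,U^*)\le(1+\eps)^2\le2.
  \end{equation*}
  All summands are nonnegative, so~\eqref{eq:dominate} applies to every class.
  Summing it gives $\lambda^\top s(x,U)\le\max_{U^*\in\mathcal{U}}\lambda^\top
  s(x^*,U^*)+2\eps$ for $\lambda\in\Lambda$. Rounding a point of the unit
  simplex up to $\Lambda$ increases this maximum by at most $\eps(1+\eps)$.
  Therefore,
  \begin{equation*}
    \lambda^\top s(x,U)\le\max_{U^*\in\mathcal{U}}\lambda^\top s(x^*,U^*)+4\eps
    \qquad\text{for all $\lambda$ in the unit simplex.}
  \end{equation*}
  By the minimax theorem, there is a vector $u\in[0,1]^{x^*}$ with
  \begin{equation*}
    \sum_{i\in x^*\cap C}u_i=\gamma_C\ \text{ for all }C,
    \qquad
    \sum_{i\in x^*}\big(\bar s_i+(\hat s_i-\bar s_i)u_i\big)
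    \ge s(x,U)-4\eps\one.
  \end{equation*}
  A vertex of this polytope has at most $T+d$ fractional entries. Round them so
  that the sum in each class is preserved. This changes each entry of the last
  sum by at most $(T+d)\delta^2\le\eps$. We obtain some $U^*\in\mathcal{U}$ with
  $s(x,U)\le s(x^*,U^*)+5\eps\one$, and Lemma~\ref{lem:crowded}(ii) yields
  $R(x,U)\le1+9\eps$.
\end{proof}

\section{Approximate Solution Approaches}
\label{sec:alg}

Our algorithms try all systems~\eqref{eq:system} and compute a cheap plan that
almost satisfies each of them. Theorem~\ref{thm:systems} gives no guarantee for
a system that does not belong to any $x^*$. We therefore first need a way to
discard bad plans.

\subsection{Testing a Plan}

\begin{proposition}
  \label{prop:test}
  For fixed $d$ and $\eps$, there is a polynomial-time test that accepts every
  $x$ with $\beta(x)\le1$ and rejects every $x$ with $\beta(x)>1+5\eps$.
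\end{proposition}

\begin{proof}
  Round all entries of $\bar s_i$ and $\hat s_i$ down to multiples of $\eps/n$.
  The \emph{signature} of a scenario $U$ of $x$ consists of the numbers $|U\cap
  C|$ and of the vector $s(x,U)$ computed from the rounded data. There are at
  most $(n+1)^T(n^2/\eps+1)^d$ signatures. Dynamic programming over the items of
  $x$ finds one representative scenario for each signature that occurs. The test
  accepts if $\beta_\lambda(x)\le1+\eps$ for all $\lambda\in\Lambda$ and if
  every crowded representative has a witness. The first condition is checked
  using Lemma~\ref{lem:dual}. The second one is checked by enumeration, since a
  witness has at most $d/\delta^2$ items.

  If $\beta(x)\le1$, the test accepts by Lemma~\ref{lem:crowded}(i). Conversely,
  suppose that it accepts, and let $U$ be a scenario. If $(x,U)$ is sparse, then
  $R(x,U)\le1+2\eps$ by Lemma~\ref{lem:sparse}. Otherwise, let $U'$ be the
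  representative of $U$. The pairs $(x,U)$ and $(x,U')$ are similar, and
  $s(x,U)\le s(x,U')+\eps\one$. Thus, $R(x,U)\le1+5\eps$ by
  Lemma~\ref{lem:crowded}(ii).
\end{proof}

\subsection{Iterative Relaxation for Matroids}

Assign \emph{level} $j$ to the inequalities~\eqref{eq:levels} with index $j$ and
level $0$ to the inequalities~\eqref{eq:small}. The coefficients of the former
lie in $[0,2\nu_j]$, and those of the latter lie in $[0,4\delta^2]$. Moreover,
$Q\ge T+2T|\Lambda|/\sigma+|\Lambda|$. Hence, every system has two properties.
\begin{enumerate}[label=(P\arabic*)]
\item The coefficients at level $j$ lie in $[0,4\delta(1+\eps)^{-j}]$.
\item The equations and the inequalities of levels $0,\dots,j$ number at most
  $(j+1)Q$ in total.
\end{enumerate}
The coefficients thus decay faster than the constraints accumulate.
Algorithm~\ref{alg:main} exploits this by dropping the levels one at a time.

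We use three known facts about the base polytope $P$ of a matroid. First, a
point in a face of $P$ of dimension $m$ has at most $2m$ fractional entries
\citep[Theorem~4]{GZ10}. Second, by Edmonds' matroid intersection theorem, a
face of $P$ remains integral if one prescribes integer cardinalities for the
classes of a partition. Third, an optimal vertex of a linear program over $P$
with explicitly given side constraints can be found in polynomial time. For the
last two facts, see \citet{Sch03}.

\begin{algorithm}
  \caption{Iterative Relaxation for Matroid Bases}
  \label{alg:main}
  \begin{algorithmic}[1]
    \REQUIRE An instance of Problem~\eqref{eq:con} on the bases of a matroid
    \FOR{each system~\eqref{eq:system} that has a solution in $P$}
    \STATE Set $P'\gets P$.
    \FOR{$j=J,J-1,\dots,0$}
    \STATE Compute an optimal vertex $z^j$ of the problem of minimizing
    $f^\top z$ over $P'$ subject to~\eqref{eq:counts} and the inequalities of
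    levels $0,\dots,j$.
    \STATE Set $P'\gets\{z\in P':z_i=z^j_i\text{ whenever }z^j_i\in\{0,1\}\}$.
    \ENDFOR
    \STATE Compute an optimal vertex $x$ of the problem of minimizing $f^\top z$
    over $P'$ subject to~\eqref{eq:counts}.
    \STATE Keep $x$ if it passes the test of Proposition~\ref{prop:test} in the
    instance in which all consumptions are divided by $1+11\eps$.
    \ENDFOR
    \RETURN a cheapest plan that was kept, or ``infeasible'' if there is none
  \end{algorithmic}
\end{algorithm}

\begin{theorem}
  \label{thm:main}
  Fix $d$ and $\eps>0$, and let $X$ be the set of bases of a matroid. There is a
  deterministic polynomial-time algorithm that, for arbitrary $k$, $\Gamma$, and
  $f$, either correctly reports that Problem~\eqref{eq:con} is infeasible or
  returns a basis $x$ with $\beta(x)\le1+\eps$ and
  \begin{equation*}
    f^\top x\le f^\top x^*\qquad\text{for all }x^*\in X\text{ with }
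    \beta(x^*)\le1.
  \end{equation*}
\end{theorem}

\begin{proof}
  We show that Algorithm~\ref{alg:main} achieves this with $1+19\eps$ in place
  of $1+\eps$, which suffices after rescaling $\eps$. The algorithm runs in
  polynomial time, since the number of systems is polynomial.

  Consider one system. The set $P'$ is always a face of $P$, so the final vertex
  $x$ is a basis. Each $z^j$ is feasible for the next linear program. Hence, all
  of these programs are feasible, and $f^\top x\le f^\top z^J$. By (P2), the
  vertex $z^j$ lies in a face of $P$ of dimension at most $(j+1)Q$. It therefore
  has at most $2(j+1)Q$ fractional entries, and $x$ agrees with $z^j$ in all
  other entries. By (P1) and~\eqref{eq:ell}, the basis $x$ violates an
  inequality of level $j$ by at most
  \begin{equation*}
    8Q\delta\,\frac{j+1}{(1+\eps)^j}
    \le8Q\delta\,\frac{j+1}{1+\eps j}\le\frac{8Q\delta}{\eps}\le\sigma.
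  \end{equation*}
  Thus, $x$ almost satisfies the system.

  Now let $x^*\in X$ satisfy $\beta(x^*)\le1$. For the system given by
  Theorem~\ref{thm:systems}, we obtain a basis $x$ with $f^\top x\le f^\top x^*$
  and $\beta(x)\le1+11\eps$. This basis is kept. Finally, every basis that is
  kept satisfies $\beta(x)\le(1+11\eps)(1+5\eps)\le1+19\eps$.
\end{proof}

\begin{corollary}
  \label{cor:ptas}
  For every fixed $d$, Problem~\eqref{eq:obj} has a PTAS on matroid bases, with
  $k$ and $\Gamma$ being part of the input.
\end{corollary}

\begin{proof}
  Let $\eps\le1$, and let $c_{\min}$ be the smallest positive entry of the
  vectors $\bar c_i$ and $\hat c_i$. If there is none, the problem is nominal.
  Otherwise, $\beta(x)$ is zero or lies between $c_{\min}$ and $\sum_i\|\hat
  c_i\|_\infty$. Let $t_j\define(1+\eps)^jc_{\min}/3$ for $j=0,1,\dots$, until
  this upper bound is reached. For each $j$, apply Theorem~\ref{thm:main} with
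  all consumptions divided by $t_j$. A returned basis comes with the bound
  $\beta(x)\le(1+\eps)t_j$, which improves to $\beta(x)=0$ for $j=0$. Output the
  basis for which $f^\top x$ plus this bound is least. For an optimal plan
  $x^*$, the least $j$ with $t_j\ge\beta(x^*)$ shows that the objective value of
  the output is at most $f^\top x^*+(1+\eps)^2\beta(x^*)$.
\end{proof}

\subsection{Assignment Problem}

Low-dimensional faces of the assignment polytope can have many fractional
entries, so the previous rounding fails. Instead, we merge the constraints into
a single equation, following \citet{PY00}.

\begin{theorem}
  \label{thm:assignment}
  Fix $d$ and $\eps>0$, let $X$ be the set of perfect matchings of a bipartite
  graph, and let $f\ge0$. If Problem~\eqref{eq:con} has an optimal solution
  $x^*$, a randomized algorithm finds, with probability at least $1/2$, some
  $x\in X$ with $\beta(x)\le1+\eps$ and $f^\top x\le(1+\eps)f^\top x^*$. Its
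  running time is $n^{O(\log n)}$ times a polynomial in the input size. With the
  same probability and time bounds, Problem~\eqref{eq:obj} can be approximated
  within a factor of $1+\eps$.
\end{theorem}

\begin{proof}
  Enumerate the systems and the largest cost $\bar f$ of an item of $x^*$, and
  remove all items that cost more than $\bar f$. If $\bar f>0$, round the costs
  down to multiples of $\eps\bar f/n$. Round the coefficients of all
  inequalities down to multiples of $\sigma/n$. After scaling, the objective and
  the constraints become $O(\log n)$ linear functions with nonnegative integer
  values in $O(n^2)$. Enumerate their values at $x^*$. Writing these functions
  as the digits of one number gives a single equation with weights of size
  $n^{O(\log n)}$.

  A perfect matching of prescribed weight can be found in randomized time that
  is polynomial in $n$ and in the largest weight \citep{MVV87}. For the correct
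  guess, the matching $x$ that is found almost satisfies the system and has
  $f^\top x\le f^\top x^*+\eps\bar f$. We test and compare the candidates as in
  Algorithm~\ref{alg:main} and rescale $\eps$. The last claim follows as in
  Corollary~\ref{cor:ptas}.
\end{proof}

\section{Complexity Results}
\label{sec:hard}

\subsection{One Resource and One Deletion}

For $d=1$ and $k=0$, Problem~\eqref{eq:obj} is polynomially solvable whenever
the nominal problem is \citep{BS03}. We now show that this fails for $k=1$
unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}
  \label{thm:np}
  For $d=k=1$ and $\Gamma$ being part of the input, Problem~\eqref{eq:obj} is
  strongly NP-hard for the selection, spanning tree, shortest path, and
  assignment problems. None of these cases has a fully polynomial-time
  approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\begin{proof}
  We reduce from \textsc{3-Partition}, which is strongly NP-complete
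  \citep{GJ79}. Given are $m=3q$ integers $w_1\ge\dots\ge w_m$ in $(B/4,B/2)$
  with sum $qB$. The question is whether they can be split into $q$ parts of sum
  $B$. Let $W_r\define w_1+\dots+w_r$. We create the following items, each with
  a weight $\omega_i$ and a time $\tau_i$:
  \begin{itemize}
  \item $m$ \emph{fillers} with weight $0$ and time $0$,
  \item a \emph{choice item} $(j,t)$ with weight $w_j$ and time $tB$ for all
    $1\le j\le m$ and $1\le t\le q$,
  \item a \emph{guard} with weight $B$ and time $rB+W_{m-r}$ for each $1\le r\le
    m$.
  \end{itemize}
  The times of the guards exceed $qB$ and increase strictly with $r$. All items
  satisfy $\omega_i\le\tau_i\le mB$. Let $\pi_{(j,t)}\define
  w_j^2+(q+1-t)w_j$, let $\pi_i\define0$ for the other items, and put
  \begin{gather*}
    \pi^*\define\sum_{j=1}^m w_j^2+\sum_{t=1}^q tB,\qquad
    S\define1+\sum_i\pi_i,\\
    Z\define SmB,\qquad V\define3m(Z+S)+(m-1)Z.
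  \end{gather*}
  The task is to select $3m$ items, with $\Gamma\define m$ and
  \begin{equation*}
    \bar c_i\define S(\tau_i-\omega_i),\qquad
    \hat c_i\define Z+S\tau_i,\qquad
    f_i\define Z+S-\bar c_i-\pi_i+V\chi_i,
  \end{equation*}
  where $\chi_i=1$ for choice items and $\chi_i=0$ otherwise. All data are
  nonnegative integers that are polynomially bounded in $m$ and $B$. We ask for
  a plan of value at most $(m+1)V-\pi^*$. Such a plan has at most $m$ choice
  items. It thus consists of all fillers, all guards, and exactly $m$ choice
  items. Let $x$ be any plan of this form.

  Since $\bar c_i\le Z\le\hat c_{i'}$ for all items $i$ and $i'$, the best
  response to a nonempty scenario $U$ is to delete its item of largest time.
  Hence,
  \begin{equation*}
    R(x,U)=\bar c^\top x+(|U|-1)Z
    +S\Big(\sum_{i\in U}\omega_i-\max_{i\in U}\tau_i\Big).
  \end{equation*}
  Adding fillers to a scenario does not decrease $R$. We may thus assume
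  $|U|=m$ and obtain
  \begin{equation*}
    f^\top x+\beta(x)=(m+1)V-\pi^\top x+S\,e(x),
    \qquad
    e(x)\define\max_{U\subseteq x,\,|U|=m}
    \Big(\sum_{i\in U}\omega_i-\max_{i\in U}\tau_i\Big).
  \end{equation*}
  The set of fillers shows that the integer $e(x)$ is nonnegative. Since
  $\pi^\top x<S$, the plan meets the bound if and only if $e(x)=0$ and $\pi^\top
  x\ge\pi^*$.

  Let $v_1\ge\dots\ge v_m$ be the weights of the selected choice items, and let
  $A_t$ be the total weight of those with time at most $tB$. The $m$ heaviest
  items of $x$ with time at most $tB$ weigh $A_t$. The $m$ heaviest items up to
  the time of guard $r$ weigh $rB+v_1+\dots+v_{m-r}$. Therefore, $e(x)=0$ holds
  if and only if
  \begin{equation}
    \label{eq:major}
    A_t\le tB\quad(1\le t\le q)
    \qquad\text{and}\qquad
    v_1+\dots+v_r\le W_r\quad(1\le r\le m).
  \end{equation}
  Under~\eqref{eq:major}, summation by parts gives $\sum_j v_j(w_j-v_j)\ge0$,
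  and hence $\sum_j w_j^2-\sum_j v_j^2\ge\sum_j(w_j-v_j)^2$. Since $\pi^\top
  x=\sum_j v_j^2+\sum_t A_t$, we then have $\pi^\top x\ge\pi^*$ if and only if
  $v=w$ and $A_t=tB$ for all $t$. In this case, the times of the selected choice
  items define the required partition. Conversely, given a partition, select
  $(j,t)$ whenever $w_j$ lies in part $t$. This plan satisfies~\eqref{eq:major}
  and $\pi^\top x=\pi^*$.

  For the other problems, let each filler and each guard form a group of its
  own, and let the items $(j,1),\dots,(j,q)$ form a group for each $j$. The
  proof remains valid if $X$ consists of the plans with exactly one item per
  group. These plans are the spanning trees, and also the end-to-end paths, of a
  chain of bundles of parallel edges. For the assignment problem, represent a
  group of size $r$ by a block of $r$ agents and $r$ tasks. The edges of the
  first agent are the items of the group, and the other edges of the block have
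  no cost and no consumption. Edges between blocks have the prohibitive cost
  $(m+1)V$. The last claim holds since all objective values are polynomially
  bounded integers.
\end{proof}

\subsection{Several Resources}

In the next two proofs, we state the capacities explicitly instead of scaling
them to one.

\begin{theorem}
  \label{thm:sigma}
  For $d=2$ and the selection problem, it is $\Sigma_3^p$-complete to decide
  whether Problem~\eqref{eq:obj} has a solution of at most a given value. The
  same holds for Problem~\eqref{eq:con}.
\end{theorem}

\begin{proof}
  Membership follows from the form $\exists x\,\forall U\,\exists D$ of the
  question. We reduce from deciding $\exists y\,\forall z\,\exists
  u\colon\psi(y,z,u)$ for a 3-CNF formula $\psi$, which is $\Sigma_3^p$-complete
  \citep{Sto76}. We may assume that $\psi$ has a clause and variables of all
  three kinds. Let $n_y$ and $n_z$ be the numbers of $y$- and $z$-variables.

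  We start with the usual encoding of satisfiability as a subset-sum problem.
  Each variable has a group of two numbers, one per literal, and each clause has
  a group of three numbers. There is one decimal digit for each group and a
  further counting digit for each clause. The leading digit belongs to the group
  of a clause. Every number has a one in the digit of its group. A literal also
  has ones in the counting digits of the clauses that contain it. The three
  numbers of a clause have $0$, $1$, and $2$ in its counting digit. The target
  $W$ has ones in all group digits and threes in all counting digits. No carries
  occur. Hence, a subset with sum $W$ contains one number per group, and the
  sets of literals that occur in such subsets are exactly the satisfying
  assignments.

  Let $r$ be the number of groups, and let $\zeta_j$ be the sum of the two
  numbers of the variable $z_j$. Add $r-3$ zeros and, for each $j$, an
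  \emph{escape number} $W-\zeta_j$, which exceeds $W/2$. Every number $w$
  becomes an item with nominal consumption $(W+w,W-w)$. The capacities are
  $(r+1)W$ and $(r-1)W$. The $z$-literals have the deviation $(2rW,2rW)$, and no
  other item deviates. Thus, a set of at least $r$ items fits if and only if it
  has exactly $r$ items, has sum $W$, and contains no deviating $z$-literal.

  We select $n-n_y$ of the $n$ items and put $k\define n-n_y-r$ and
  $\Gamma\define n_z$. The $y$-literals cost $2$, and all other items cost $0$.
  We ask for the value $2n_y+1$ in~\eqref{eq:obj} and $2n_y$ in~\eqref{eq:con}.
  In both cases, we ask for a plan $x$ with $\beta(x)\le1$ that consists of
  exactly $n_y$ of the $y$-literals and all other items.

  If a scenario misses both literals of some $z_j$, one can keep these two
  literals, the $j$th escape number, and the zeros. Every other scenario
  consists of exactly one literal of each $z$-variable. In such a scenario, no
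  escape number can be kept. Indeed, two of them exceed $W$, and a single one
  has to be completed by numbers with sum $\zeta_j$, which include both literals
  of $z_j$. A recovery thus exists if and only if $\psi$ can be satisfied using
  $y$-literals of $x$ and non-deviating $z$-literals. In particular, $x$ must
  contain a literal of each $y$-variable, and hence exactly one. The required
  plan therefore exists if and only if the quantified formula is true.
\end{proof}

For a fixed number of deterministic knapsack constraints, there is a PTAS that
does not violate any capacity \citep{GZ10}. Our last result shows that one
shared deletion destroys this property. The tolerance in
Theorem~\ref{thm:main} can thus not be moved to the objective in general.

\begin{theorem}
  \label{thm:apx}
  Let $d=12$, $k=1$, and $\Gamma=6$. Unless $\mathrm{P}=\mathrm{NP}$, there is
  no PTAS for maximizing a nonnegative linear profit over
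  $\{x\in\{0,1\}^n:\beta(x)\le1\}$.
\end{theorem}

\begin{proof}
  Unless $\mathrm{P}=\mathrm{NP}$, the maximum independent set problem in cubic
  graphs has no PTAS \citep{AK00}. Take a cubic graph with $m$ vertices and
  independence number $\alpha\ge m/4$. By Vizing's theorem, we can split its
  edges into four matchings in polynomial time. Each vertex is an item of profit
  $1$. Each matching $M$ has four \emph{special} items of profit $m$, divided
  into a positive and a negative pair. All nominal consumptions are zero.

  Each matching $M$ also has three resources, for which we now give the peak
  consumptions. Label the ends of the $t$th edge of $M$ with $l(v)=t$ and
  $l(v')=-t$, and label all unmatched vertices with $m$. Two vertices are joined
  by an edge of $M$ if and only if their labels sum to zero. The first resource
  has capacity $3$, and each special item of $M$ uses one unit of it. The other
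  two resources, called positive and negative, have capacity $68m-1$. A vertex
  $v$ uses $4m+l(v)$ units of the positive and $4m-l(v)$ units of the negative
  resource. Each special item of $M$ uses $30m$ units of the resource of its
  sign. All other consumptions are zero.

  Consider a scenario, which has at most six items. It can overload a signed
  resource only if it contains the corresponding pair and at least two vertices.
  If it has at most one vertex, it contains all four special items of at most
  one matching, and deleting one of them suffices. If it has at least three
  vertices, it contains at most one complete pair, and deleting a member of this
  pair suffices. If it has exactly two vertices, deleting one of them suffices
  unless the other items are the four special items of a matching $M$. In this
  last case, a special item has to be deleted, and one of the two pairs remains.
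  The positive pair can remain if and only if the two labels have a negative
  sum, and the negative pair can remain if and only if they have a positive sum.
  Thus, recovery fails exactly if the two vertices form an edge of $M$.

  Consequently, a plan with all $16$ special items is feasible if and only if
  its vertices are independent. Any other plan has profit at most $16m$, so the
  optimum is $16m+\alpha$. For $\eps<1/68$, a $(1-\eps)$-approximate solution
  has profit at least $16m+\alpha-17\eps m\ge16m+(1-68\eps)\alpha>16m$. It thus
  contains an independent set of size at least $(1-68\eps)\alpha$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have determined what remains of the tractability of budgeted uncertainty on
matroids if up to $k$ items may be deleted. One deletion makes the exact problem
strongly NP-hard, and with two resources and arbitrary $k$, it is
$\Sigma_3^p$-complete. Nevertheless, for every fixed number of resources, the
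problem can be approximated to any fixed accuracy in polynomial time without
changing $k$ or $\Gamma$.

These results have limitations. The degree of the running time grows quickly
with $d$ and $1/\eps$, so the algorithm is not a practical substitute for the
exact methods of \citet{BBL26}. Although Theorem~\ref{thm:systems} holds for
every feasible set, we obtain only a quasi-polynomial scheme for the assignment
problem and no algorithm for facility location. Finally, a deviation in our
model affects a whole item. Our proofs do not cover a separate uncertainty
budget for each resource.

\appendix

\section{Proofs of Lemmas~\ref{lem:dual} and~\ref{lem:stable}}
\label{app:proofs}

In both proofs, we write $e_i(\nu)\define\min\{b_i,\nu\}-\min\{a_i,\nu\}$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:dual}]
  (i) Concavity and $g(x,U,0)=0$ are immediate. The right derivative at $\nu$ is
  $|\{i\in x:c_i^U>\nu\}|-k$. It is positive below the $(k+1)$st largest
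  consumption and nonpositive from there on. At this point, $g$ equals the sum
  of all but the $k$ largest consumptions, which is $R(x,U)$.

  (ii) We have
  \begin{align*}
    g(x,U,\nu)&=\sum_{i\in x}\min\{a_i,\nu\}+\sum_{i\in U}e_i(\nu)-k\nu,\\
    \varphi_i(\theta,\nu-\theta)&=\min\{a_i,\nu\}+(e_i(\nu)-\theta)^+.
  \end{align*}
  The claim thus follows from $\sum_{i\in U}e_i(\nu)\le\Gamma\theta+\sum_{i\in
    x}(e_i(\nu)-\theta)^+$. For the stated $\theta$, this is an equality if $U$
  consists of the $\min\{\Gamma,|x|\}$ items with the largest values $e_i(\nu)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:stable}]
  If $|x|\le k$, then $h(x,\theta,\rho)\le\Gamma\theta$, and we can take
  $\theta(\nu)=0$. Let $|x|>k$ and $\kappa\define\min\{k,\Gamma\}$. We partition
  $x$ into three sets. The set $H$ consists of the $k-\kappa$ items with the
  largest values $a_i$. The set $M$ consists of the $\kappa$ items of
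  $x\setminus H$ with the largest values $b_i$. The remaining items form the
  nonempty set $L$.

  \emph{Canceling the large terms.} For $\nu=\theta+\rho$, every item satisfies
  \begin{equation*}
    \varphi_i(\theta,\rho)\le\nu
    \qquad\text{and}\qquad
    \varphi_i(\theta,\rho)\le\rho+\min\{\theta,(a_i-\rho)^+\}.
  \end{equation*}
  The first bound is tight if $a_i\ge\nu$, and the second one is tight if
  $b_i\ge\nu$. Using the first bound on $H$ and the second one on $M$ gives
  \begin{equation}
    \label{eq:G}
    h(x,\theta,\rho)\le G(\theta,\rho)\define(\Gamma-\kappa)\theta
    +\sum_{i\in M}\min\{\theta,(a_i-\rho)^+\}
    +\sum_{i\in L}\varphi_i(\theta,\rho).
  \end{equation}
  All terms of $G$ are nonnegative. Put
  \begin{equation*}
    \nu^*\define
    \begin{cases}
      \max_{i\in L}b_i,&\text{if }\Gamma>k,\\
      \min\{\max_{i\in L}b_i,\ \max_{i\in M\cup L}a_i\},&\text{if }\Gamma\le k.
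    \end{cases}
  \end{equation*}
  Then, $b_i\ge\nu^*$ on $M$. Moreover, $a_i\ge\nu^*$ on $H$, which is empty if
  $\Gamma>k$. Thus, \eqref{eq:G} is an equality whenever $\theta+\rho\le\nu^*$.

  \emph{Defining the curve.} For $\nu\le\nu^*$, let $\theta(\nu)$ be the
  $(\Gamma+1)$st largest of the numbers $e_i(\nu)$, $i\in x$, and let
  $\rho(\nu)\define\nu-\theta(\nu)$. Each $e_i$ is nondecreasing, is
  $1$-Lipschitz, and vanishes at zero. The same then holds for $\theta(\cdot)$,
  so $\rho(\cdot)$ is nonnegative and nondecreasing as well. By
  Lemma~\ref{lem:dual},
  \begin{equation}
    \label{eq:curve}
    G(\theta(\nu),\rho(\nu))\le\beta(x)
  \end{equation}
  for $\nu\le\nu^*$. We extend the curve so that~\eqref{eq:curve} remains valid.

  If $\nu^*=\max_{i\in L}b_i$, we keep $\theta$ fixed and increase $\rho$. The
  term of an item $i\in L$ stays equal to $\max\{a_i,(b_i-\theta)^+\}$, and no
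  other term of $G$ increases. Otherwise, $\Gamma=\kappa$ and $a_i\le\nu^*$ on
  $M\cup L$. We then keep $\rho$ fixed and increase $\theta$. The first term of
  $G$ vanishes, and the term of $i\in M$ stays equal to $(a_i-\rho)^+$. The term
  of $i\in L$ equals $\max\{a_i,\min\{(b_i-\theta)^+,\rho\}\}$ and does not
  increase. Hence, \eqref{eq:curve} holds for all $\nu\ge0$.

  \emph{Rounding.} Pass from $(\theta(\nu),\rho(\nu))$ to a pair $(\theta,\rho)$
  as in the statement. The quantities $(a_i-\rho)^+$ and $(b_i-\theta)^+$ do not
  increase. Each of $\theta$, $\rho$, and $\theta+\rho$ grows to at most
  $1+\eps$ times its old value plus $2\tau$. Such a bound is preserved under
  minima and maxima of nonnegative quantities, so it holds for the term of every
  item in~\eqref{eq:G}. The first term of $G$ grows to at most $1+\eps$ times
  its old value plus $n\tau$. With~\eqref{eq:G} and~\eqref{eq:curve}, we
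  conclude that
  \begin{equation*}
    h(x,\theta,\rho)\le G(\theta,\rho)
    \le(1+\eps)G(\theta(\nu),\rho(\nu))+3n\tau
    \le(1+\eps)\beta(x)+3n\tau.\qedhere
  \end{equation*}
\end{proof}

\end{document}
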